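# On Direct Sums for the Communication Cost of Distributed Location Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg, Ma and Nguyen proved that the information cost of estimating $d$ independent parameters is of order $d$ times the cost of estimating one. We study how far their theorem extends to communication cost, when each machine sees an unknown vector plus independent noise of an arbitrary distribution. For every noise on the circle, and every noise of short support on the line, we show that simultaneous protocols need $\Omega(d)$ bits for each sample that the two-point lower bound requires. The constant is absolute, and nothing is assumed about the score or the likelihood ratio. We deduce a direct-sum theorem for communication: for data on $N$ points of the circle and accuracy $1/N$, treating the coordinates together saves at most a factor $O(\log N)$. This factor is optimal, since for some noise $\log N$ coordinates cost the same as one, up to a constant. With two rounds, or two samples per machine, no direct-sum theorem holds, and $d$ coordinates can cost the same as one for arbitrarily large $d$.

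## 1 Introduction

When data are spread over many machines, the number of bits exchanged can limit the accuracy of an estimate as much as the number of samples does [1]. Garg, Ma and Nguyen [2] isolated the role of the dimension in this limit. Their direct-sum theorem turns a protocol for $d$ independent coordinates into a protocol for one coordinate with $O(1/d)$ times the information cost. As they point out, the new protocol communicates just as much as the old one. Their conclusions about communication rest on the two costs being close for a one-dimensional Gaussian mean. This leaves a basic question:

*Without the Gaussian assumption, does estimating $d$ parameters still take $d$ times as many bits as estimating one?*

We give three answers for location families.

1. Lower bound for arbitrary noise: the simultaneous $\Omega(md)$ bound of [2] comes from translation invariance and does not need Gaussian tails.
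2. Direct sum for communication: simultaneous protocols obey a direct-sum theorem up to logarithmic factors. At the precision of the data, the loss is exactly one logarithm.
3. No direct sum beyond this: a second round, or a second sample per machine, can make $d$ coordinates as cheap as one.

In our setting each of $m$ machines holds one sample $\vec\theta+\vec Z$. The coordinates of $\vec Z$ are independent with a known law $\mu$, and the goal is to estimate $\vec\theta$ under squared loss. For Gaussian noise one sample is no restriction, since the local average is sufficient. For other noise, the third result shows that it matters.

**Lower Bound via an Averaged Data Processing Inequality.** The simultaneous bound of [2] uses a strong data processing inequality for Gaussians [3]. Later bounds that are linear in the number of bits assume a bounded likelihood ratio [4] or a sub-Gaussian condition on the score or likelihood ratio [5, 6, 7, 8]. When only the variance of the score is bounded, the bound of Barnes, Han and Özgür [6] forces just $\Omega(\log d)$ bits per machine at the centralized rate. Vempaty and Varshney [9] treat fixed non-regular models in the limit $d\to\infty$.

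We prove an inequality with the form of the Gaussian one for every noise. It holds on average over $\theta$. This is enough for a simultaneous protocol, whose encoders are chosen before anything is known about $\theta$. The proof combines a localization step, similar in spirit to IMS localization [10], with the fact that a channel of small Hellinger diameter contracts divergences [11].

**Direct Sum for Communication.** Known direct-sum theorems for simultaneous messages [12, 13] compress each message to its information content, at an additive cost per player. In estimation there are many players, and this additive cost can be the whole budget. We show instead that the one-dimensional problem can be solved by fewer machines.

Our matching example uses syndrome coding [14] for the protocol and the Paley matrix, as in [15], for the lower bound. It is analogous to the logarithmic amortized saving for equality [16].

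**The Effect of a Second Round.** For dense Gaussian means, Braverman et al. [4] showed that simultaneous protocols match interactive ones. Gaps are known under sparsity constraints that couple the coordinates [17], and constant-factor gaps are known in one dimension [18]. Our lower bound gives a gap of order $d$ for a product family. It also gives a gap of $d^{1-\gamma}$, for any $\gamma>0$, with a fixed log-concave noise. The two-round protocols use the familiar idea of reporting only extreme observations [1, 19].

## 2 Problem Setup, Notations and Preliminaries

**Location models:** Let $\mathbb T=\mathbb R/\mathbb Z$, with $|x|$ the distance from $x$ to the nearest integer. We consider three choices of a group $G$, a parameter set $\Theta$ and a noise law $\mu$.

- *Circle:* $G=\Theta=\mathbb T$, and $\mu$ is any law on $\mathbb T$.
- *Grid:* $G=\Theta=\mathbb T_N=\{0,\frac1N,\dots,\frac{N-1}N\}\subset\mathbb T$ with $N\ge2$, and $\mu$ is any law on $\mathbb T_N$.
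- *Interval:* $G=\mathbb R$, $\Theta=[-1,1]$, and $\mu$ is any law on $[-\frac14,\frac14]$.

Machine $j$ holds $\vec X^j=\vec\theta+\vec Z^j$, where $\vec\theta\in\Theta^d$ and all $Z^j_i$ are independent with law $\mu$.

In the first two models, a *shift* is any nonzero $\delta\in G$, and we set $A=\Theta$. In the third, a shift is any $\delta\in(0,\frac14]$, and $A=[-\frac14,\frac14]$. We write $\theta\sim A$ for a uniform draw.

**Protocols:** The machines write bits on a blackboard, using private coins and public coins $U$. The board and $U$ determine who writes next and when the protocol ends. The estimator sees $U$ and the transcript $Y$.

In a *simultaneous* protocol, the message $Y^j$ of machine $j$ depends only on its data and coins. For each value of $U$ it lies in a prefix-free set. So, given $U$, a machine is either always silent or always writes at least one bit. In a *two-round* protocol, a second batch of messages may depend on the first.

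The *cost* is $\sup_{\vec\theta}\mathbb E|Y|$. A protocol has *accuracy* $\varepsilon$ if
$$\sup_{\vec\theta}\ \mathbb E\sum_{i=1}^d|\hat\theta_i-\theta_i|^2\le d\varepsilon^2 .$$
The number of machines is finite, and is unrestricted unless stated.

**Hellinger distance:** Information is measured in nats. Let $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Then $h$ is a metric that channels do not increase, $h^2$ is jointly convex, and $1-h^2$ is multiplicative over products. Further standard facts are listed in Appendix F.

Write $h_\mu(\delta)$ for the distance between the laws of $Z$ and $Z+\delta$, where $Z\sim\mu$. Even with unlimited communication, telling $\theta$ from $\theta+\delta$ takes on the order of $1/h_\mu^2(\delta)$ samples.

**Channels:** A channel $W$ assigns to each $x\in G$ a law $W(x)$ on a countable set. When the input is $X=\theta+Z$, we write $W_\theta$ for the law of the output and $I_\theta(W)$ for the mutual information between input and output.

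## 3 Main Results

### 3.1 Lower bound for arbitrary noise

**Theorem 3.1.** *In each of the three models, for every noise $\mu$, every channel $W$ and every shift $\delta$ with $h_\mu(\delta)\le1/3$,*
$$\mathbb E_{\theta\sim A}\,h^2(W_\theta,W_{\theta+\delta})\ \le\ C_0\,h_\mu^2(\delta)\;\mathbb E_{\theta\sim\Theta}\,I_\theta(W),\qquad C_0=12000.\tag{1}$$

**Theorem 3.2.** *In each of the three models, let a simultaneous protocol have accuracy $\varepsilon$ and cost $B$ in dimension $d$. For every shift $\delta$ with $|\delta|\ge8\varepsilon$ and $h_\mu(\delta)\le1/3$,*
$$B\,h_\mu^2(\delta)\ \ge\ \frac{d}{12C_0}\,\ln\frac{|\delta|}{\varepsilon}.$$

**Corollary 3.3.** *In the circle or interval model, let $\mu$ have an absolutely continuous density $f$ with Fisher information $J=\int f'^2/f\in(0,\infty)$. If $\varepsilon\le1/32$ and $J\varepsilon^2\le1/72$, then simultaneous protocols of accuracy $\varepsilon$ cost $\Omega(d/(J\varepsilon^2))$, with an absolute constant. In particular, the rate $\varepsilon^2=O(1/(mJ))$ requires $\Omega(md)$ bits.*

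Theorem 3.2 also covers infinite Fisher information. Uniform noise on $[-\frac14,\frac14]$ has $h_\mu^2(\delta)=2\delta$, so its centralized rate $\varepsilon\asymp1/m$ again requires $\Omega(md)$ bits.

**Remark 1.** On the line, some restriction on the noise is necessary. Give a fixed smooth noise an atom of mass $p=1/(d\log d)$ at the point $10$, and take $\varepsilon=\sqrt p$. Then $h_\mu^2(8\varepsilon)=O(p)$. A machine can recognize samples from the atom and report them with $O(1)$ expected bits. So $O(p^{-1}\log d)$ bits suffice, far fewer than $d/p$.

### 3.2 Direct sum for communication cost

**Theorem 3.4 (Direct sum).** *Let $\mu$ be any noise on $\mathbb T_N$. Suppose a simultaneous protocol on $m$ machines has accuracy $\varepsilon$ and cost $B$ in dimension $d$. Then in dimension one, some simultaneous protocol on $m$ machines has accuracy $50\varepsilon$ and cost*
$$O\!\left(\frac Bd\,\log\Big(N+\frac1\varepsilon\Big)\log(2+N\varepsilon)\right),$$
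*with an absolute constant. For $\varepsilon=1/N$, this is $O\big(\frac Bd\log N\big)$.*

### 3.3 The logarithm is necessary

Let $M\ge2^{15}$ be prime, and set $N=2M$, $L=\lceil\log_2N\rceil$ and $p=1/L$. Identify the group $\mathbb T_N$ with $\{\pm1\}\times\mathbb F_M$. Let $\chi$ be the quadratic character of $\mathbb F_M$, with $\chi(0)=0$. Define a noise $\mu_M$ as follows.

- With probability $1-p$, it is $(\zeta,0)$ for a uniform sign $\zeta$.
- With probability $p$, it is $(\chi(z),z)$ for a uniform nonzero $z$.

**Theorem 3.5.** *For the noise $\mu_M$, every $\varepsilon\le1/16$ and every $1\le d\le L$, the least cost of a simultaneous protocol of accuracy $\varepsilon$ is $\Theta(L^2\log(1/\varepsilon))$, with absolute constants.*

Taking $d=L$ and $\varepsilon=1/N$ shows that the factor $\log N$ in Theorem 3.4 is optimal. Protocol 1 gives the upper bound.

> **Protocol 1: up to $L$ coordinates with noise $\mu_M$**
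>
> **Inputs:** The parameters are $\theta_i=(\tau_i,a_i)$. Each machine holds samples $(\sigma_i,x_i)$ for $i=1,\dots,d$.
>
> 1. Each of $n_0=4+\lceil2\log_2(1/\varepsilon)\rceil$ machines sends all its data. The center takes $\hat a_i$ to be the most frequent value of $x_i$.
> 2. Each of $n_1=\lceil24L\ln(1/\varepsilon)\rceil$ other machines sends $\sigma_1,\dots,\sigma_d$ and the field elements $\sum_ix_i$ and $\sum_iix_i$.
> 3. For each of these machines, the center computes $c_0=\sum_i(x_i-\hat a_i)$ and $c_1=\sum_ii(x_i-\hat a_i)$. The machine's vote on coordinate $i$ is $\sigma_i\chi(c_0)$ if $c_1=ic_0$, and $0$ otherwise.
>
> **Output:** $(\hat\tau_i,\hat a_i)$, where $\hat\tau_i$ is the sign of the total vote on coordinate $i$.

### 3.4 Two rounds or two samples

**Theorem 3.6.**

*(a) Fix $\varepsilon\le1/16$. For every $d\ge1/\varepsilon^2$ there is a noise on $\mathbb T_4$ with the following properties.*

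- *In dimension one, every protocol of accuracy $1/16$ costs $\Omega(d\log d)$, even with two samples per machine.*
- *In dimension $d$, accuracy $\varepsilon$ is achieved at cost $O_\varepsilon(d\log d)$ by a two-round protocol. The same holds for a simultaneous protocol with two samples per machine.*
- *In dimension $d$, simultaneous protocols with one sample per machine and accuracy $\varepsilon$ cost $\Omega(d^2\log d)$.*

*(b) Fix $\alpha>2$. In the interval model, let $\mu$ have density proportional to $(\frac1{16}-x^2)^{\alpha-1}$. Let $d\ge3$, and let $\varepsilon\le1/d$ be small enough in terms of $\alpha$. Accuracy $\varepsilon$ costs $\Theta(1/\varepsilon^2)$ in dimension one, with or without interaction. In dimension $d$, it costs $\Theta(d/\varepsilon^2)$ for simultaneous protocols and $O((d\log d)^{1-2/\alpha}/\varepsilon^2)$ with two rounds. The constants depend only on $\alpha$.*

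## 4 Proof sketches

Complete proofs are in the appendices.

### 4.1 Proof sketch of Theorems 3.1 and 3.2

The first step is the reduction of Garg, Ma and Nguyen [2], which does not depend on the noise.

**Lemma 1.** *A simultaneous protocol of accuracy $\varepsilon$ and cost $B$ in dimension $d$ yields a simultaneous protocol in dimension one on the same machines such that, for $\theta\sim\Theta$,*
$$\mathbb E|\hat\theta-\theta|^2\le\varepsilon^2,\qquad\mathbb E|Y|\le B,\qquad\sum_jI(X^j;Y^j\mid\theta,U)\le B/d .$$

The second step says that the messages must separate $\theta$ from $\theta+\delta$. Let $W^j$ be the channel that machine $j$ uses, given $U$.

**Lemma 2.** *Suppose a simultaneous protocol in dimension one has $\mathbb E|\hat\theta-\theta|^2\le\varepsilon^2$ for $\theta\sim\Theta$. If $\delta$ is a shift with $|\delta|\ge8\varepsilon$ and $h_\mu(\delta)\le1/3$, then*
$$\mathbb E_U\,\mathbb E_{\theta\sim A}\sum_jh^2(W^j_\theta,W^j_{\theta+\delta})\ \ge\ \frac1{12}\ln\frac{|\delta|}\varepsilon .$$

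Theorem 3.1 connects the two lemmas. To prove it, let $K\approx1/h_\mu(\delta)$. The noise overlaps its translate by $k\delta$ for every $k\le K$. Hence a channel that reveals little information treats $x$ and $x+k\delta$ almost alike, on average over $x$. Averaging over $\theta$ transfers this property to every value of the noise, including rare values that may be very informative.

We then tell the center the value of the noise up to a random multiple of $\delta$, at most $K\delta$. Only $K+1$ inputs remain possible, and on these the channel contracts. The hint adds only $O(1/K^2)=O(h_\mu^2(\delta))$ to the squared distance between the inputs.

### 4.2 Proof sketch of Theorems 3.4 and 3.5

By Theorem 3.2, the existence of a cheap protocol forces the noise to be far from all its large translates. Maximum likelihood then succeeds with roughly $B/d$ samples, each sent in full with $\log N$ bits.

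For $\mu_M$, only samples with $x\ne a$ say anything about $\tau$. To use one, the center needs $\chi(x-a)$. A machine does not know $a$, so it must spend $\Omega(L)$ bits on $x$ whether or not its sample is useful. Among $L$ coordinates, however, about one is useful, and two checksums identify it.

### 4.3 Proof sketch of Theorem 3.6

In both examples, much of the information lies in rare samples. A rough estimate of $\vec\theta$ lets a machine recognize them, and in (a) so does a second sample. Listing the rare samples among all $d$ coordinates takes $O(1)$ expected bits. In dimension one, every machine that is consulted already costs one bit.

## 5 Conclusion

For simultaneous location estimation with one sample per machine, the direct-sum theorem extends from information to communication. At the precision of the data the loss is a tight logarithmic factor. A second round or a second sample rules out any such extension. We do not know whether the additional factor $\log(2+N\varepsilon)$ in Theorem 3.4 is needed when $\varepsilon\gg1/N$.

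We have not optimized $C_0$. For Gaussian noise and $\delta\to0$, the best constant is $2$ [7]. We expect, but have not proved, that no other noise needs a larger one.

**Conjecture 1.** *Let $X$ and $Z$ be independent real random variables, and let $J$ denote Fisher information. If $J(Z)<\infty$, then $J(X+Z)\le2J(Z)\,I(Z;X+Z)$.*

## A Averaged Data Processing Inequality: Proof of Theorem 3.1

Write $\rho=h_\mu(\delta)$, $\bar I=\mathbb E_{\theta\sim\Theta}I_\theta(W)$ and $S=\operatorname{supp}\mu\cup(\operatorname{supp}\mu+\delta)$. Fix an integer $K\ge1$ with $K\rho\le1/3$.

For $z\in G$, let $V(z)$ be the joint law of $(\theta,Y)$, where $\theta\sim A$ and $Y\sim W(\theta+z)$. The left side of (1) is the squared Hellinger distance between the outputs of the channel $V$ on the inputs $Z$ and $Z+\delta$.

**Lemma 3.** *If $z\in S$ and $k\in\{0,\dots,K\}$, then $h^2(V(z),V(z+k\delta))\le16\bar I$.*

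*Proof.* Put $D(x)=h^2(W(x),W(x+k\delta))$. The quantity to bound is $\mathbb E_{\theta\sim A}D(\theta+z)$.

Let $\omega$ be the minimum of the laws of $Z$ and $Z-k\delta$. Both $\omega$ and its translate by $k\delta$ are at most $\mu$. The triangle inequality gives $h_\mu(k\delta)\le k\rho\le1/3$. By (F1), the mass of $\omega$ is therefore at least $1-\sqrt2/3>1/2$.

For each $\theta$, (F1) also gives $\mathbb E_Z\,h^2(W(\theta+Z),W_\theta)\le I_\theta(W)/2$. Moreover,
$$D(x)\le2h^2(W(x),W_\theta)+2h^2(W(x+k\delta),W_\theta).$$
Set $x=\theta+z_0$, integrate against $\omega(dz_0)$, and average over $\theta\sim\Theta$. This gives
$$\int\mathbb E_{\theta\sim\Theta}D(\theta+z_0)\,\omega(dz_0)\le2\bar I.\tag{2}$$

On the circle and the grid, the integrand equals $\mathbb E_{\theta\sim A}D(\theta+z)$ by translation invariance. In the interval model, $z\in[-\frac14,\frac12]$ and $|z_0|\le\frac14$, so
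$$A+z\subseteq[-\tfrac34,\tfrac34]\subseteq\Theta+z_0 .$$
Since $\Theta$ is four times as long as $A$, the integrand is at least $\frac14\mathbb E_{\theta\sim A}D(\theta+z)$. In every case, (2) yields $\frac12\cdot\frac14\,\mathbb E_{\theta\sim A}D(\theta+z)\le2\bar I$. ∎

*Proof of Theorem 3.1.* Let $Q$ be independent of $Z$, with
$$\Pr[Q=k]=\frac2{K+1}\sin^2\frac{\pi k}{K+1},\qquad k=1,\dots,K .$$
The identity $\sin((k-1)t)+\sin((k+1)t)=2\cos t\sin kt$ gives
$$h^2(Q,Q-1)=1-\cos\frac\pi{K+1}\le\frac{\pi^2}{2(K+1)^2}.$$

Put $T=Z+Q\delta$. Let $a_t$ and $b_t$ be the conditional laws of $Q$ and $Q-1$ given $T=t$. Both are laws on $\{0,\dots,K\}$.

The bijection $(t,k)\mapsto(t-k\delta,k)$ sends $(T,Q)$ to $(Z,Q)$. It sends $(T,Q-1)$ to $(Z+\delta,Q-1)$. Both images have independent components, so
$$\mathbb E_T\,h^2(a_T,b_T)=h^2\big((Z,Q),(Z+\delta,Q-1)\big)\le\rho^2+\frac{\pi^2}{2(K+1)^2}.\tag{3}$$

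Given $T=t$, the output of $V$ on input $Z$ has law $\sum_ka_t(k)V(t-k\delta)$. On input $Z+\delta$, it has law $\sum_kb_t(k)V(t-k\delta)$.

For almost every $t$, the points $t-k\delta$ with $a_t(k)+b_t(k)>0$ lie in $S$. By Lemma 3, their images under $V$ are pairwise within squared distance $16\bar I$. Apply joint convexity of $h^2$ in the average over $T$, then Proposition F.1, then (3):
$$\mathbb E_{\theta\sim A}h^2(W_\theta,W_{\theta+\delta})\le256\,\bar I\left(\rho^2+\frac{\pi^2}{2(K+1)^2}\right).$$

If $\rho>0$, take $K=\lfloor1/(3\rho)\rfloor\ge1$. The bracket is then at most $(1+9\pi^2/2)\rho^2\le46\rho^2$, and $256\cdot46\le C_0$. If $\rho=0$, the left side of (1) is zero. ∎

## B Lower Bound for Arbitrary Noise: Proof of Theorem 3.2

*Proof of Lemma 1.* We follow [2]. The machines publicly draw a uniform $i\in[d]$ and independent uniform parameters for the other coordinates. Each machine puts its sample in coordinate $i$ and privately generates samples for the others. They run the given protocol and output coordinate $i$ of the estimate.

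The new protocol is simultaneous, and the simulated $\vec\theta$ is uniform on $\Theta^d$ and independent of $i$. This gives the first two bounds.

In the original protocol, the coordinates of $\vec X^j$ are independent given $(\vec\theta,U)$. Therefore
$$\sum_iI(X_i^j;Y^j\mid\vec\theta,U)\le I(\vec X^j;Y^j\mid\vec\theta,U)\le H(Y^j\mid U)\le\mathbb E|Y^j| .$$
Summing over $j$ and dividing by $d$ gives the third bound. ∎

*Proof of Lemma 2.* Fix $\theta\in A$ and $U$, and put $h_j=h(W^j_\theta,W^j_{\theta+\delta})$. The messages are independent, so the two laws of the transcript have affinity $\kappa=\prod_j(1-h_j^2)$. Data processing gives $h_j\le h_\mu(\delta)\le1/3$. Hence $\kappa^2\ge\exp(-4\sum_jh_j^2)$.

Every point $t$ satisfies $|t-\theta|^2+|t-\theta-\delta|^2\ge|\delta|^2/2$. By (F1), the risks at $\theta$ and $\theta+\delta$ therefore sum to at least $|\delta|^2\kappa^2/4$.

For $\theta\sim A$, the laws of $\theta$ and $\theta+\delta$ are each at most four times the uniform law on $\Theta$. So the sum of the two risks is at most $8\varepsilon^2$ on average. Put $x=|\delta|/\varepsilon\ge8$. Jensen's inequality gives
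$$\exp\Big(-4\,\mathbb E\sum_jh_j^2\Big)\le\mathbb E\kappa^2\le32x^{-2}\le x^{-1/3}.$$
Taking logarithms proves the lemma. ∎

*Proof of Theorem 3.2.* Take the protocol of Lemma 1. Apply Lemma 2, and then Theorem 3.1 to each $W^j$ for each value of the public coins:
$$\frac1{12}\ln\frac{|\delta|}\varepsilon\le C_0h_\mu^2(\delta)\sum_jI(X^j;Y^j\mid\theta,U)\le C_0h_\mu^2(\delta)\frac Bd .\qquad∎$$

*Proof of Corollary 3.3.* We have
$$h_\mu^2(\delta)=\tfrac12\big\|\sqrt{f(\cdot-\delta)}-\sqrt f\big\|_2^2\le\tfrac12\delta^2\big\|(\sqrt f)'\big\|_2^2=J\delta^2/8 .$$
Take $\delta=8\varepsilon\le1/4$. Then $h_\mu^2(\delta)\le8J\varepsilon^2\le1/9$, and Theorem 3.2 applies. ∎

## C Direct Sum for Communication: Proof of Theorem 3.4

If $\varepsilon\ge1/100$, the estimate $0$ has accuracy $50\varepsilon$ and needs no communication. Assume $\varepsilon<1/100$, and put $\beta=B/d$.

**An entropy bound.** We first show that
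$$\beta=\Omega\big(\log\min\{N,1/\varepsilon\}\big).\tag{4}$$
Let $\vec\theta$ be uniform. Its coordinates are independent, so $\sum_iI(\theta_i;\hat\theta_i)\le I(\vec\theta;Y\mid U)\le B$. For a uniform index $i$, the pair $(\theta_i,\hat\theta_i)$ thus has mutual information at most $\beta$.

The event $|\hat\theta_i-\theta_i|\le4\varepsilon$ has probability at least $15/16$. Under the product of the marginals, it has probability at most $q=8\varepsilon+1/N\le0.58$. The binary entropy of $1/16$ is less than $0.234$ nats. Data processing gives
$$\beta\ge\tfrac{15}{16}\ln(1/q)-0.234\ge\tfrac12\ln(1/q).$$
Since also $q\le9/\min\{N,1/\varepsilon\}$, (4) follows.

**The number of samples.** Put
$$k=4+\lceil\ln(2+N\varepsilon)\rceil,\qquad n=\big\lceil k\,\big(12C_0\beta+9\ln(1/\varepsilon)\big)\big\rceil .$$
Every $\delta\in\mathbb T_N$ with $|\delta|\ge8\varepsilon$ satisfies
$$n\,h_\mu^2(\delta)\ge k\ln(|\delta|/\varepsilon).\tag{5}$$
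If $h_\mu(\delta)\le1/3$, this follows from Theorem 3.2. Otherwise it follows from $n\ge9k\ln(1/\varepsilon)$.

**The protocol.** Suppose first that $n\le m$. Then $n$ machines send their samples, and the center outputs a maximum likelihood estimate.

The probability that $\theta+\delta$ has likelihood at least that of $\theta$ is at most the affinity $(1-h_\mu^2(\delta))^n$. By (5), this is at most $(\varepsilon/|\delta|)^k$ when $|\delta|\ge8\varepsilon$. Hence
$$\mathbb E|\hat\theta-\theta|^2\le64\varepsilon^2+\varepsilon^2\,8^{-(k-4)}\sum_{|\delta|\ge8\varepsilon}\frac{\varepsilon^2}{|\delta|^2}.$$
On each side of zero, bound the first term of the sum by $1/64$ and the rest by an integral. The sum is at most $2(1/64+N\varepsilon/8)\le8^{k-4}$. So the risk is at most $65\varepsilon^2$.

If $n>m$, all $m$ machines send their samples. The center adds a common uniform element of $\mathbb T_N$ to them, simulates the protocol of Lemma 1, and subtracts that element from the estimate. The risk is then at most $\varepsilon^2$ for every $\theta$.

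**The cost.** In both cases the cost is at most
$$n\lceil\log_2N\rceil=O\big(k\beta\log N+k\log N\log(1/\varepsilon)\big).$$
By (4), $\log N\log(1/\varepsilon)=O(\beta\log\max\{N,1/\varepsilon\})$. The cost is therefore $O(k\beta\log(N+1/\varepsilon))$. ∎

## D The Logarithm Is Necessary: Proof of Theorem 3.5

**Upper bound.** Protocol 1 is simultaneous. It uses at most $n_0L^2+3n_1L=O(L^2\log(1/\varepsilon))$ bits.

The estimate $\hat a_i$ is correct unless at least half of the $n_0$ samples have $x_i\ne a_i$. Since $L\ge16$, the probability that some $\hat a_i$ is wrong is at most
$$L(4p)^{n_0/2}\le L^{1-n_0/4}\le2^{-(n_0-4)}\le\varepsilon^2 .$$

Suppose all $\hat a_i$ are correct. Fix a coordinate $i$ and a machine from step 2, and write $z_k=x_k-a_k$. There are two cases.

- If $z_k=0$ for all $k\ne i$, then $c_0=z_i$ and $c_1=ic_0$. The vote is $\tau_i$ if $z_i\ne0$, and $0$ otherwise.
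- If $z_k\ne0$ for some $k\ne i$, a nonzero vote requires $\sum_{k\ne i}(k-i)z_k=0$. Given the set of nonzero $z_k$, their values are independent and uniform on $\mathbb F_M\setminus\{0\}$. So this has probability at most $1/(M-1)$.

Thus the vote $v$ is right with probability $p_+\ge p(1-p)^{L-1}\ge1/(3L)$. It is wrong with probability $p_-\le1/(M-1)\le p_+/4$. It follows that
$$\mathbb E\,2^{-\tau_iv}=1-p_+/2+p_-\le1-\frac1{12L}.$$
By Markov's inequality, the total vote is zero or has the wrong sign with probability at most $e^{-n_1/(12L)}\le\varepsilon^2$.

Each coordinate is therefore wrong with probability at most $2\varepsilon^2$. Squared distances on $\mathbb T$ are at most $1/4$, so the protocol has accuracy $\varepsilon$.

**Lower bound.** Let $\delta=(-1,0)$. This is the element of order two, namely $1/2\in\mathbb T_N$. The laws of $Z$ and $Z+\delta$ agree on $\{\pm1\}\times\{0\}$ and have disjoint supports elsewhere. So $h_\mu^2(\delta)=p\le1/9$.

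**Lemma 4.** *Let $W$ be a channel with outputs in a prefix-free set. Let $\ell$ be its expected output length on a uniform input. For the noise $\mu_M$,*
$$\mathbb E_{\theta\sim\Theta}\,h^2(W_\theta,W_{\theta+\delta})\le\frac{5p\,\ell}{\log_2M}.$$

*Proof.* If the output is always empty, both sides vanish. So assume $\ell\ge1$. For each output $y$, define
$$s_y(x)=W(y\mid1,x)-W(y\mid-1,x),\qquad t_y(x)=W(y\mid1,x)+W(y\mid-1,x).$$
Put $T_y=\sum_xt_y(x)$. Then $T_y=2MP(y)$, where $P$ is the output law on a uniform input. For $\theta=(\tau,a)$,
$$W_\theta(y)-W_{\theta+\delta}(y)=\frac{\tau p}{M-1}\sum_z\chi(z)s_y(a+z),$$
$$W_\theta(y)+W_{\theta+\delta}(y)=(1-p)t_y(a)+\frac p{M-1}\sum_{z\ne0}t_y(a+z)\ge\frac{p\,T_y}{M-1}.$$

The sum $\sum_z\chi(z)\chi(z+w)$ equals $M-1$ for $w=0$, and $-1$ otherwise. Also $|s_y|\le\min\{1,t_y\}$. Hence
$$\frac1M\sum_a\Big(\sum_z\chi(z)s_y(a+z)\Big)^2\le\sum_xs_y(x)^2\le\min\{T_y,T_y^2\}.$$
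By (F2),
$$\mathbb E_\theta\,h^2(W_\theta,W_{\theta+\delta})\le\frac p{2(M-1)}\sum_y\min\{1,T_y\}\le p\sum_y\min\Big\{\frac1M,2P(y)\Big\}.$$

By Kraft's inequality, at most $\sqrt M$ outputs have length at most $\frac12\log_2M$. By Markov's inequality, the others have total probability at most $2\ell/\log_2M$. The last sum is thus at most $M^{-1/2}+4\ell/\log_2M\le5\ell/\log_2M$. ∎

Now take any simultaneous protocol of accuracy $\varepsilon$ and cost $B$, and reduce it to dimension one by Lemma 1. For uniform $\theta$, each machine's input is uniform. Lemmas 2 and 4 give
$$\frac1{12}\ln\frac1{2\varepsilon}\le\frac{5pB}{\log_2M}.$$
Since $p=1/L$, we get $B=\Omega(L^2\log(1/\varepsilon))$. ∎

## E Two Rounds or Two Samples: Proof of Theorem 3.6

**Lemma 5.** *In dimension one with $n$ samples per machine, let an arbitrary protocol have accuracy $\varepsilon$ and cost $B$. For every shift with $|\delta|\ge8\varepsilon$, we have $41\,nB\,h_\mu^2(\delta)\ge1$.*

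*Proof.* Rounding the estimate to the nearer of $0$ and $\delta$ gives a test with both error probabilities at most $1/16$. Abort the protocol if it calls on more than $8B$ machines. Each called machine writes a bit, so both error probabilities remain at most $3/16$.

We may draw each machine's samples when it is first called. The test can therefore be run from at most $8nB$ independent samples. Their laws under the two hypotheses have total variation distance at least $5/8$. By (F1), $(5/8)^2\le2\cdot8nB\,h_\mu^2(\delta)$. ∎

Below, a list is encoded with one flag bit before each entry and one stop bit at the end.

*Proof of (a).* Let $p=1/(d\log_2d)\le\varepsilon^2$. Let the noise equal $1/4$ with probability $p$, and $0$ or $1/2$ with probability $(1-p)/2$ each. Then $h_\mu^2(1/2)=p$. The two lower bounds follow from Lemma 5 and Theorem 3.2 with $\delta=1/2$.

Call $2x\in\{0,1/2\}$ the *class* of $x$. A sample has a different class from $\theta_i$ exactly when it equals $\theta_i+1/4$. In both protocols, machine 1 writes one sample vector, and each of $\lceil2p^{-1}\ln(1/\varepsilon)\rceil$ further machines writes a list.

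- With two rounds, a machine lists the coordinates where its class differs from that of machine 1, together with its values there.
- With two samples, a machine lists the coordinates where its two samples have different classes, together with both values.

A list has at most $2pd$ entries in expectation, so its expected length is $O(1)$. The total cost is $O(d\log d\,\log(1/\varepsilon))$.

For coordinate $i$, the center looks for a listed value whose class differs from that of machine 1, and subtracts $1/4$ from it. Except with probability $p$, machine 1 has the class of $\theta_i$, and then any such value gives $\theta_i$ exactly. Each further machine supplies such a value with probability at least $p$. So the error probability is at most $p+\varepsilon^2\le2\varepsilon^2$, which gives accuracy $\varepsilon$. ∎

*Proof of (b).* Let $f$ and $F$ be the density and distribution function of the noise. For $0<z\le1/4$,
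$$f(-\tfrac14+z)\asymp z^{\alpha-1},\qquad F(-\tfrac14+z)\asymp z^\alpha .$$
At distance $z$ from an endpoint, $f'^2/f=O(z^{\alpha-3})$. So the Fisher information is finite, and $h_\mu^2(\delta)=O(\delta^2)$. Lemma 5 and Corollary 3.3 give the lower bounds.

For the simultaneous upper bound, each machine sends, for each $i$, a random sign with mean $X_i/2$. Twice the average sign is an unbiased estimate of $\theta_i$ with variance at most $4/m$. This costs $O(d/\varepsilon^2)$ in every dimension.

For two rounds, put $\eta=(d\ln d)^{-1/\alpha}/16$. In the first round, run the sign protocol on $m_1=O(\eta^{-2}\log(1/\varepsilon))$ machines. By Hoeffding's inequality, each resulting estimate $\tilde\theta_i$ is within $\eta$ of $\theta_i$, except with probability $\varepsilon^2/8$.

In the second round, each of $m_2$ fresh machines lists the coordinates with $X_i\le\tilde\theta_i-\frac14+2\eta$. If $|\tilde\theta_i-\theta_i|\le\eta$, then coordinate $i$ is listed with probability $F(-\frac14+z_i)$, where
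$$z_i=2\eta+\tilde\theta_i-\theta_i\in[\eta,3\eta].$$
On this range the probability is $O(\eta^\alpha)$, and its derivative in $z_i$ is $\Omega(\eta^{\alpha-1})$.

The center clips the empirical frequency to the corresponding range of probabilities and inverts $F$. This estimates $z_i$, and hence $\theta_i$, with mean squared error $O(\eta^{2-\alpha}/m_2)$. That is at most $\varepsilon^2/2$ for some $m_2=O((d\ln d)^{1-2/\alpha}/\varepsilon^2)$. After the estimate is clipped to $[-1,1]$, failures of the first round add at most $\varepsilon^2/2$.

Since $\varepsilon\le1/d$, a list has expected length $1+O(d(\eta^\alpha+\varepsilon^2)\log d)=O(1)$. So the second round costs $O(m_2)$. Also $\varepsilon^2\ln(1/\varepsilon)\le d^{-2}\ln d$. Since $\alpha>2$, the first round costs
$$dm_1=O\Big(\varepsilon^{-2}(d\ln d)^{2/\alpha}\,\frac{\ln d}d\Big)=O(\varepsilon^{-2}).\qquad∎$$

## F Information Theory Inequalities

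For laws $P,Q$ with densities $p,q$ and $h=h(P,Q)$, we use the standard bounds
$$\mathrm{TV}(P,Q)\le\sqrt2\,h,\qquad\int\min\{p,q\}\ge\tfrac12(1-h^2)^2,\qquad2h^2\le D_{\mathrm{KL}}(P\|Q),\tag{F1}$$
$$2h^2\le\int\frac{(p-q)^2}{p+q}\le4h^2.\tag{F2}$$

The next fact is known with a better constant; see [11]. We include a short proof.

**Proposition F.1.** *Let $V_1,\dots,V_r$ be laws with $h^2(V_k,V_l)\le\eta$ for all $k,l$. For any probability vectors $a$ and $b$,*
$$h^2\Big(\sum_ka_kV_k,\ \sum_kb_kV_k\Big)\le16\,\eta\,h^2(a,b).$$

*Proof.* Put $w_k=a_k+b_k$, and discard indices with $w_k=0$. Let $u_k$ be the square root of the density of $V_k$ with respect to a common dominating measure, and put $\bar u=\frac12\sum_kw_ku_k$. By convexity, $\|u_k-\bar u\|_2^2\le2\eta$. Pointwise, we also have $\sum_kw_k(u_k+\bar u)^2\le4\sum_kw_ku_k^2$.

Since $\sum_k(a_k-b_k)=0$, the difference of the two mixture densities is
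$$\Delta=\sum_k(a_k-b_k)(u_k-\bar u)(u_k+\bar u).$$
The Cauchy–Schwarz inequality gives
$$\frac{\Delta^2}{\sum_kw_ku_k^2}\le4\sum_k\frac{(a_k-b_k)^2}{w_k}(u_k-\bar u)^2 .$$
The denominator on the left is the sum of the two mixture densities. Integrate, and apply (F2) to both sides. Twice the squared distance between the mixtures is then at most $4\cdot4h^2(a,b)\cdot2\eta$. ∎
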